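# When Cycle Consistency Certifies a Scene: A Sharp Local-to-Global Threshold for Camera Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-based location solvers take consistent triangles as evidence that pairwise directions come from a real arrangement of cameras. Their guarantees, however, assume such an arrangement from the start. We determine when the triangles suffice by themselves. With high probability on the viewing graph $G(n,p)$, all generic direction fields with consistent triangles come from camera locations if and only if every edge lies in two triangles. The sharp threshold is therefore $p=\sqrt{3\log n/(2n)}$. Above it, the fraction of inconsistent triangles equals, up to a constant factor, the least fraction of directions that must be discarded, and a polynomial-time algorithm attains this bound. A version with noise holds as soon as $np^2\to\infty$. These results need no ground truth and no corruption model, and the exact statement extends to full calibrated poses. They have no purely topological explanation. On every 3-colorable graph, a cubic curve yields directions whose triangles are all consistent and well shaped, yet no locations explain more than $O(n^{3/2})$ edges.

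## 1 Introduction

Global Structure-from-Motion (SfM) computes camera poses from measurements on the edges of a viewing graph $G([n],E)$. Once the rotations are known, each edge carries a unit vector $\gamma_{ij}$, and one seeks locations $t_i\in\mathbb R^3$ with

$$\gamma_{ij}=\frac{t_i-t_j}{\|t_i-t_j\|}.$$

The three directions around a triangle must then close up for some positive side lengths. All-About-that-Base (AAB) [2] uses this condition to detect outliers. Li, Shi and Lerman [1] build their Cycle-Sync solver around cycle consistency. They show that a truncated AAB statistic (T-AAB) separates clean from corrupted edges on $G(n,p)$ when $p=\Omega(\sqrt{\log n/n})$.

That analysis starts from true locations which explain most of the data. It leaves open the converse on which the use of triangles rests: *if the triangles are consistent, or mostly so, must there be locations that explain the data?*

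There are reasons to doubt this. At the density considered in [1], almost no triangle lies in a 4-clique, so a scene cannot be assembled from tetrahedra. The triangles do not form a simply connected complex until $p$ is about $n^{-1/3}$ [13]. A closed strip of consistent triangles might therefore return to its first edge with a different scale or position. Moreover, the directions range over a continuum and may be chosen after the graph is revealed. We prove that the converse holds nonetheless, at exactly this density.

### 1.1 Relevant previous works

Exact recovery is known for ShapeFit [3], Least Unsquared Deviations (LUD) [4] and, in group synchronization, cycle-edge message passing [5]. TriDE [6] recovers directions on random graphs from triangles and point correspondences. All of these results assume a ground truth. Parallel rigidity [7] concerns the uniqueness of locations, whereas our question concerns their existence.

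Existence is studied in algebraic vision under the name compatibility. Duff et al. [8] treat triples of fundamental and essential matrices. Bråtelund and Rydell [9] show that compatibility of quadruples of fundamental matrices implies global compatibility on complete graphs. For generic directions on a complete graph, the exact problem is an elementary Desargues-type argument.

For group-valued measurements the exact problem is topological. Kahle [11] studied vanishing thresholds for rational cohomology of random clique complexes, and integer coefficients are treated in [12]. Chapman and Peled [14] prove robust statements for random 2-complexes on a complete graph. The closest work is by DeMarco, Hamm and Kahn [10]. They show that the triangles of $G(n,p)$ span its cycle space over $\mathbb Z/2$ once every edge lies in a triangle. Directions do not form a group, and Theorem 3.1 shows that even simple connectivity is insufficient for them.

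Several of our tools are borrowed. Reconstructing edge labels from a sparse random subset appears in [10, §9], where the labels are bits and can be enumerated. We replace enumeration by symmetrization [17] and sign-pattern counting [18], a combination familiar from learning theory [21]. Our anchor construction adapts the cone argument of [15]. Local minimality and the split into heavy and light vertices follow [10, 16]. The use of cubic curves to produce collinear triples is classical; see [19].

### 1.2 Contributions

1. We find the sharp threshold at which consistent triangles force the existence of camera locations, and we identify the only obstruction (Theorem 2.1).
2. Above the threshold, we show that triangle inconsistency measures the distance to a scene up to a constant factor, with no additive error. This gives a constant-factor approximation algorithm for outlier removal on every generic input (Theorem 2.2).
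3. We prove stability under noise, with error linear in the noise level, under the optimal condition $np^2\to\infty$ (Theorem 2.3).
4. We construct cycle-consistent corruption that comes from no scene at all (Theorem 3.1).

As by-products, we strengthen the recovery bound of [1] and obtain a compatibility theorem for calibrated relative poses.

## 2 The Local-to-Global Framework

We define the consistency tests in §2.1, give the algorithm in §2.2, state the theory in §2.3, and add rotations in §2.4. Throughout, $G\sim G(n,p)$ unless stated otherwise, and

$$D=np,\qquad \Lambda=np^2.$$

We write "w.h.p." for "with probability tending to one over $G$". The neighborhood of $i$ is $N_i$. The elements of $N_{ij}=N_i\cap N_j$ are the *witnesses* of $ij$.

### 2.1 Formulation without a ground truth

A *field* assigns unit vectors $\gamma_{ij}=-\gamma_{ji}$ to the edges. Locations $t$ *explain $ij$ within $\eta$* if $t_i\ne t_j$ and

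$$\left\|\gamma_{ij}-\frac{t_i-t_j}{\|t_i-t_j\|}\right\|\le\eta .$$

When $\eta$ is omitted it is zero. Let $B(t)$ be the set of edges that $t$ does not explain, and let

$$\operatorname{opt}(\gamma)=\min_t |B(t)|/|E|.$$

The field is *realizable* if $\operatorname{opt}(\gamma)=0$.

The inconsistency of a triangle is

$$d_{ijk}=\min\{\|a\gamma_{ij}+b\gamma_{jk}+c\gamma_{ki}\|:\ a,b,c\ge0,\ a+b+c=1\}.\tag{1}$$

This is the Cycle-Sync inconsistency, minimized over side lengths of unit perimeter. It is at most the AAB angle. A triangle is *consistent* if $d_{ijk}=0$, and $\tau(\gamma)$ denotes the fraction of inconsistent triangles.

Some nondegeneracy is needed. If all directions lie in one plane, consistency survives small perturbations within that plane. We call a field *generic* if any three or fewer directions at the same camera are linearly independent. This can be checked from the data, and it holds for the field of any locations with no four coplanar.

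For arbitrary or noisy fields, we make nondegeneracy part of the test. A *diamond* is an ordered tuple $(i,j;k,l)$ with $ij\in E$ and distinct $k,l\in N_{ij}$. For $\sigma\ge0$ and $0<\omega\le1$, it *passes at level $(\sigma,\omega)$* if:

- $d_{ijk}\le\sigma$ and $d_{ijl}\le\sigma$;
- in each of these two triangles, any two directions have a cross product of norm at least $\omega$;
- $|\det(\gamma_{ij},\gamma_{ik},\gamma_{il})|\ge\omega$ and $|\det(\gamma_{ji},\gamma_{jk},\gamma_{jl})|\ge\omega$.

Let $\beta_{\sigma,\omega}(\gamma)$ be the fraction of diamonds that fail at this level. A diamond *passes exactly* if it passes at level $(0,\omega)$ for some $\omega>0$. Let $\beta(\gamma)$ be the fraction that do not pass exactly. In a generic field, a diamond passes exactly if and only if both of its triangles are consistent.

### 2.2 Constructing locations by completion and repair

**Completion.** Set $\theta=\Lambda^{-1/3}$. A *seed* consists of a set $S\subseteq E$ with $|S|\le\theta n^2p$ and an ordering of the cameras. A *random seed* uses a uniform ordering and includes each edge independently with probability $\theta$. If the resulting set is too large, it is replaced by the empty set.

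A seed defines a field $\hat\gamma$ on the complete graph. For $i<j$, let $k,l$ be the first two cameras joined to both $i$ and $j$ by edges of $S$, and set

$$w=(\gamma_{ik}\times\gamma_{kj})\times(\gamma_{il}\times\gamma_{lj}),\qquad \hat\gamma_{ij}=\pm w/\|w\|.\tag{2}$$

The sign is positive if $\langle w,\gamma_{ik}+\gamma_{kj}\rangle\ge0$ and negative otherwise. If $k,l$ do not exist or $w=0$, set $\hat\gamma_{ij}=(1,0,0)$. Thus $\hat\gamma$ uses only the directions on $S$.

**Anchoring.** Given an ordered pair of cameras $(u,v)$, set

$$t_u=0,\qquad t_v=\hat\gamma_{vu},\qquad t_i=(c/a)\hat\gamma_{iu}\quad(i\ne u,v),\tag{3}$$

where $(a,b,c)$ minimizes $\|a\hat\gamma_{uv}+b\hat\gamma_{vi}+c\hat\gamma_{iu}\|$ as in (1). If $a=0$, set $t_i=0$.

**Repair.** Locations are *locally optimal* if no move of a single camera decreases $|B(t)|$. The edge $vx$ is explained precisely when $t_v$ lies on the open ray

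$$L_x=t_x+\mathbb R_{>0}\,\gamma_{vx}.\tag{4}$$

A best position for $v$ is therefore found by intersecting each of these rays with the others.

> **Algorithm 1: Complete-and-Repair**
>
> **Input:** $G$ and $\{\gamma_{ij}\}_{ij\in E}$.
>
> 1. Draw $n$ independent random seeds. For each seed and each pair $(u,v)$, compute (2) and (3).
> 2. Keep the candidate $t$ with the smallest $|B(t)|$, measured against $\gamma$.
> 3. While moving one camera decreases $|B(t)|$, make such a move.
>
> **Output:** $t$.

Step 3 makes at most $|E|$ moves. The algorithm uses polynomially many real arithmetic operations, square roots and comparisons.

### 2.3 When cycle consistency is enough: theory for the existence of locations

**Theorem 2.1 (sharp threshold).** *Let $p\ge2\log n/n$. W.h.p. the following are equivalent:*

*(a) every generic field whose triangles are all consistent is realizable;*

*(b) every edge lies in at least two triangles.*

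*Consequently, for fixed $\varepsilon>0$, property (a) holds w.h.p. if $np^2\ge(\frac32+\varepsilon)\log n$ and fails w.h.p. if $np^2\le(\frac32-\varepsilon)\log n$.*

**Theorem 2.2 (outliers).** *Fix $\varepsilon>0$ and let $np^2\ge(\frac32+\varepsilon)\log n$. There is $C=C(\varepsilon)$ such that w.h.p. every field satisfies*

$$\operatorname{opt}(\gamma)\le C\beta(\gamma),$$

*and every generic field satisfies*

$$\tau(\gamma)/C\le\operatorname{opt}(\gamma)\le C\tau(\gamma).$$

*For each field, with probability at least $1-2^{-n}$ over the seeds, Algorithm 1 returns $t$ with $|B(t)|\le C\beta(\gamma)|E|$. For generic fields this $t$ also satisfies $|B(t)|\le C\operatorname{opt}(\gamma)|E|$.*

**Theorem 2.3 (noise and outliers).** *Let $np^2\to\infty$. W.h.p., for every field and all $\sigma,\omega$, there are locations that explain all but*

$$\big(13\,\beta_{\sigma,\omega}(\gamma)+o(1)\big)|E|$$

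*edges within $C_\omega\sigma$. The constant $C_\omega$ depends only on $\omega$, and the $o(1)$ term is uniform in $\gamma,\sigma,\omega$.*

The density condition in Theorem 2.3 cannot be weakened. If $np\to\infty$ and $np^2$ is bounded, a constant fraction of the edges lie in no triangle. Start from the field of locations with no four coplanar, and give these edges algebraically independent slopes. Then $\beta=0$. But locations have only $3n$ coordinates, so they explain at most $3n$ of these edges.

When a ground truth exists, the algorithm finds it.

**Corollary 2.4.** *In the setting of Theorem 2.2 there is $c=c(\varepsilon)>0$ such that the following holds w.h.p. Let $t^*$ be any locations with no four coplanar. Let $\gamma$ differ from their field on at most $cnp$ edges at each camera. Then Algorithm 1 returns $t^*$ up to translation and positive scale, with probability at least $1-2^{-n}$.*

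| Guarantee | Locations | Corrupted edge set | $p$ | $\epsilon_b$ |
|---|---|---|---|---|
| LUD [4] | Gaussian | adversarial | $\Omega(n^{-1/3}\log^{1/3}n)$ | $O(p^{7/3}/\log^{9/2}n)$ |
| T-AAB [1] | Gaussian | random | $\Omega(n^{-1/2}\log^{1/2}n)$ | $O(p/\log^{1/2}n)$ |
| Corollary 2.4 | no four coplanar | adversarial | $\Omega(n^{-1/2}\log^{1/2}n)$ | $O(p)$ |

*Table 1: Recovery conditions. Here $n\epsilon_b$ bounds the number of corrupted edges at a camera.*

### 2.4 Extension to full camera poses

For rotations $R_{ij}=R_{ji}^\top\in SO(3)$, set $d_{ijk}=\|R_{ij}R_{jk}R_{ki}-I\|_F$. Absolute rotations explain $ij$ within $\eta$ if $\|R_{ij}-R_iR_j^\top\|_F\le\eta$. Genericity and the conditions involving $\omega$ are dropped.

**Theorem 2.5.** *Theorems 2.1–2.3 hold for rotations, with "two triangles" replaced by "one triangle" and with Algorithm 1 modified as in Section C.*

The exact part of this statement is a close relative of the homological results in §1.1. We include it for the following consequence. A *relative pose* consists of $R_{ij}$ and the baseline direction $u_{ij}=-R_{ij}u_{ji}$ in the frame of camera $i$. Cameras realize it if $R_{ij}=R_iR_j^\top$ and $u_{ij}=R_i(t_i-t_j)/\|t_i-t_j\|$.

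**Corollary 2.6.** *Let $np^2\ge(\frac32+\varepsilon)\log n$. W.h.p. the following holds for all relative poses in which any three baseline directions at a camera are independent. If each triangle can be realized by three cameras, then the whole graph can be realized by $n$ cameras.*

The proofs are in the supplementary material.

## 3 Synthetic corruption that no triangle detects

The adversarial experiments of [1] generate cycle-consistent corruption from a second set of locations. There is another kind.

**Theorem 3.1.** *Every 3-colorable graph on $n$ vertices carries a generic field with the following properties. All triangles are consistent, with angles bounded away from $0$ and $\pi$ by an absolute constant. Any locations explain only $O(n^{3/2})$ edges.*

*Proof.* Let $\varphi(s)=(1,s,s^3)$. Then

$$\det(\varphi(a),\varphi(b),\varphi(c))=(b-a)(c-a)(c-b)(a+b+c).\tag{5}$$

Choose algebraically independent $x_1,\dots,x_n\in(0,1)$. For $i,j,k$ in the first, second and third color classes, let the directions be the positive multiples of unit length

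$$\gamma_{ij}\propto\varphi(x_i-x_j-3),\qquad \gamma_{ki}\propto-\varphi(x_k-x_i),\qquad \gamma_{jk}\propto\varphi(x_j-x_k+3).$$

On a triangle these arguments satisfy $a<b<c$ and $a+b+c=0$. Hence

$$(c-b)\varphi(a)-(c-a)\varphi(b)+(b-a)\varphi(c)=0,$$

which proves consistency. The arguments lie in the disjoint compact intervals $[-4,-2]$, $[-1,1]$ and $[2,4]$, which bounds the angles. At one camera, any three arguments are distinct and have nonzero sum. So the field is generic by (5).

Suppose that $t$ explains all six edges between cameras $i,i'$ of one class and $j_1,j_2,j_3$ of another. The arguments on $ij_r$ and $i'j_r$ have the form $a_r$ and $a_r+h$, where $a_1,a_2,a_3,h$ are algebraically independent. The vector $t_i-t_{i'}$ is nonzero and lies in each plane $\operatorname{span}(\varphi(a_r),\varphi(a_r+h))$. These planes have normals

$$\big(a_r(a_r+h)(2a_r+h),\ -(3a_r^2+3a_rh+h^2),\ 1\big).$$

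The determinant of the three normals is an integer polynomial in $a_1,a_2,a_3,h$. Setting $h=0$ shows that it is not the zero polynomial. The normals are therefore independent, a contradiction.

Thus, using explained edges, two cameras of one class have at most two common neighbors in another class. Counting paths of length two and applying Cauchy–Schwarz gives the bound $O(n^{3/2})$. ∎

The triangles of a complete tripartite graph form a simply connected complex. So they certify measurements in every group, but they do not certify directions. The theorem also applies inside $G(n,p)$. When $np^2\to\infty$, deleting about a third of the edges leaves a tripartite graph on which perfectly consistent data can be almost entirely unexplainable.

## 4 Conclusion and Limitations

On random viewing graphs, triangle consistency certifies a scene as soon as every edge has two witnesses. Above that threshold, the failure rate of the local tests controls the global fit for every input.

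The positive results concern Erdős–Rényi graphs. Theorem 3.1 shows that some graph hypothesis is necessary, but we do not characterize the graphs that work. The constant in Theorem 2.2 is large, and the algorithm is analyzed in exact arithmetic and has not been tested. Theorem 2.3 controls directions rather than positions and allows $o(|E|)$ exceptional edges. We do not address convergence of the Cycle-Sync iteration itself.

---

# Supplementary Material

Section A proves Theorems 2.1–2.3, Section B proves Corollary 2.4, and Section C treats rotations and poses.

The main idea is that $\hat\gamma$ reproduces most of a nearly consistent field while depending on only $o(|E|)$ real numbers. A field with so few parameters cannot be much more consistent on $G$ than on the complete graph. On the complete graph, anchoring produces locations. Local repair then removes the remaining $o(|E|)$ error.

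## A Proofs of theory

### A.1 Geometry of diamonds

The constant $C_\omega$ may change from line to line.

**Lemma A.1.** *Let $(i,j;k,l)$ pass at level $(\sigma,\omega)$, with $\sigma\le\omega^3/100$. Put*

$$P_k=\operatorname{span}(\gamma_{ik},\gamma_{kj}),\qquad P_l=\operatorname{span}(\gamma_{il},\gamma_{lj}),\qquad h=\gamma_{ik}+\gamma_{kj}.$$

*(i) For either triangle, all minimizing weights in (1) are at least $\omega/6$.*

*(ii) If a unit vector $w$ is within $s$ of both $P_k$ and $P_l$, and $\langle w,h\rangle\ge0$, then $\|w-\gamma_{ij}\|\le C_\omega(\sigma+s)$.*

*Proof.* Minimizing weights satisfy

$$a+\sigma\ge\|b\gamma_{jk}+c\gamma_{ki}\|\ge\omega\max(b,c)\ge\omega(1-a)/2.$$

Hence $a\ge\omega/6$. The other weights are symmetric, which proves (i).

By (i), $\gamma_{kj}$ is within $6\sigma/\omega$ of $\operatorname{span}(\gamma_{ij},\gamma_{ik})$. Its coefficient in the projection of $w$ onto $P_k$ has absolute value at most $1/\omega$. So $w$ is within $s'=s+6\sigma/\omega^2$ of $\operatorname{span}(\gamma_{ij},\gamma_{ik})$. The same holds with $l$ in place of $k$.

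Expand $w$ in the basis $\gamma_{ij},\gamma_{ik},\gamma_{il}$. By Cramer's rule, the last two coefficients have absolute value at most $s'/\omega$. Thus $w$ is within $4s'/\omega$ of $\gamma_{ij}$ or of $-\gamma_{ij}$.

To fix the sign, use $1+\langle\gamma_{ik},\gamma_{kj}\rangle\ge\omega^2/2$ to get

$$a\langle\gamma_{ij},h\rangle\ge(b+c)\omega^2/2-2\sigma\ge\omega^3/7.$$

Since $\langle w,h\rangle\ge0$ and $\|h\|\le2$, we have $\|w+\gamma_{ij}\|\ge\omega^3/14$. So the negative sign is possible only if $\sigma+s$ exceeds a positive function of $\omega$. In that case (ii) is trivial. ∎

We record two consequences.

**(G1)** Suppose that $\sigma$ is small in terms of $\omega$, that $ij\in E$, and that the diamond used in (2) passes at level $(\sigma,\omega)$. Then $\|\hat\gamma_{ij}-\gamma_{ij}\|\le C_\omega\sigma$.

Indeed, $P_k\ne P_l$, since otherwise (ii) would apply with $s=0$ to two orthogonal vectors. So (2) is a unit vector in $P_k\cap P_l$ with the required sign.

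**(G2)** If $(i,j;k,l)$ passes exactly and $t$ explains $ik,jk,il,jl$, then $t$ explains $ij$.

Indeed, $t_i-t_j$ is a positive combination of the independent vectors $\gamma_{ik},\gamma_{kj}$, and it lies in $P_l$. Apply (ii) with $\sigma=s=0$.

**Lemma A.2.** *Let $\hat\gamma$ be a field on the complete graph in which a fraction $\hat\beta$ of diamonds fail at level $(\sigma,\omega)$, with $\sigma\le\omega^3/100$. For some $(u,v)$, the locations (3) explain all but a fraction $2\hat\beta+O(1/n)$ of the pairs within $C_\omega\sigma$.*

*Proof.* By averaging, choose $(u,v)$ so that both $(u,v;i,j)$ and $(i,j;u,v)$ pass for all but a fraction $2\hat\beta$ of the pairs $i,j\notin\{u,v\}$. Fix a pair for which both pass.

Apply Lemma A.1(i) to the first diamond. It gives $t_i=\rho_i\hat\gamma_{iu}$ with $\rho_i\ge\omega/6$. It also shows that $t_i-t_v=(c\hat\gamma_{iu}+a\hat\gamma_{uv})/a$ is within $6\sigma/\omega$ of a multiple of $\hat\gamma_{iv}$. The same statements hold for $j$. Therefore

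$$t_i-t_j=\rho_i\hat\gamma_{iu}+\rho_j\hat\gamma_{uj}$$

has norm at least $\omega^2/6$ and nonnegative inner product with $\hat\gamma_{iu}+\hat\gamma_{uj}$. It also lies within $12\sigma/\omega$ of $\operatorname{span}(\hat\gamma_{iv},\hat\gamma_{vj})$. Apply Lemma A.1(ii) to the second diamond with $s=72\sigma/\omega^3$. ∎

### A.2 Transfer between the viewing graph and the complete graph

We use three standard results.

- **Sign patterns** [18, Theorem 6.2.1]. For $q\ge m\ge2$, any $q$ real polynomials of degree at most $K$ in $m$ variables take at most $(50Kq/m)^m$ sign patterns in $\{-,0,+\}^q$.
- **Tarski–Seidenberg.** A first-order formula over the real field is equivalent to a Boolean combination of polynomial sign conditions.
- **Bounded differences.** Suppose that a function of independent variables changes by at most $c_e$ when variable $e$ changes. Then it deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/\sum c_e^2)$.

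Fix an integer $K$ and a graph $F$ with $r$ vertices and $f\ge1$ edges. A *rule with $m$ parameters* assigns a condition on $z\in\mathbb R^m$ to each $r$-tuple of distinct elements of $[M]$. Each condition is a Boolean combination of signs of at most $K$ polynomials of degree at most $K$. Let $T_z$ be the set of tuples whose condition holds at $z$.

For a graph $H$ on $[M]$, let $X(T,H)$ count the tuples in $T$ that form a labeled, not necessarily induced, copy of $F$. Let $\Delta_e$ be the number of copies in $H$ that contain the edge $e$, and put $Q(H)=\sum_e\Delta_e^2$.

**Lemma A.3.** *Associate with each graph $H$ on $[M]$ a finite set $\mathcal R(H)$ of rules with $m\ge2$ parameters, increasing with $H$. Let $G,G'$ be independent copies of $G(M,p)$, and let $H=G\cup G'$. Suppose that $s^2\ge2\,\mathbb EQ(H)$. Suppose also that $Q(H)\le Q_0$ and $|\mathcal R(H)|\le L$ with probability at least $1-\pi$. Then, except with probability*

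$$2\pi+4L\big(50K^2(1+Q_0/m)\big)^m e^{-s^2/(2Q_0)},\tag{6}$$

*every rule in $\mathcal R(G)$ and every $z$ satisfy*

$$\big|X(T_z,G)-p^f|T_z|\big|\le2s.$$

*Proof.* Edge-disjoint copies occur independently. So for any fixed $T$, we have $\operatorname{Var}X(T,G')\le\mathbb EQ(G')\le s^2/2$.

If $G$ violates the conclusion, choose a violating set $T$ as a function of $G$. By Chebyshev's inequality, with probability at least $1/2$ over $G'$,

$$|X(T,G)-X(T,G')|>s.\tag{7}$$

It is thus enough to bound the probability that (7) holds for some rule in $\mathcal R(H)$ and some $z$, and then to double the bound.

Condition on an $H$ with $Q(H)\le Q_0$ and $|\mathcal R(H)|\le L$. The difference in (7) depends only on which copies of $F$ in $H$ belong to $T$. There are at most $Q_0$ copies. By the sign-pattern bound, there are at most $L(50K^2(1+Q_0/m))^m$ possible sets of copies.

Each edge of $H$ independently belongs to $G$ only, to $G'$ only, or to both. For a fixed set of copies, the difference in (7) has mean zero by symmetry. Changing the state of $e$ changes it by at most $2\Delta_e$. Bounded differences and a union bound give (6). ∎

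**Lemma A.4.** *Let $\Lambda\to\infty$. W.h.p. $|E|=(1+o(1))n^2p/2$, and $G$ has $(2+o(1))|E|\Lambda^2$ diamonds. Moreover, each of the following fractions differs by $o(1)$ between $G$ and the complete graph, uniformly over all seeds and all $\gamma,t,t',\sigma,\omega,\eta$:*

*(a) the fraction of diamonds that fail at level $(\sigma,\omega)$ for $\hat\gamma$;*

*(b) the fraction of edges on which $t$ does not explain $\hat\gamma$ within $\eta$;*

*(c) the fraction of edges on which $t$ and $t'$ do not induce the same direction.*

*Proof.* Take $F$ to be an edge or a diamond, and put $\mu=n^rp^f$. For a fixed seed, let $z=(\gamma|_S,t,t',\sigma,\omega,\eta)$. Since $\theta n^2p\ge n^{3/2}$, we may use $m=\lceil4\theta n^2p\rceil$ parameters.

For each tuple, the conditions in (a)–(c) are first-order formulas in boundedly many coordinates of $z$. Up to renaming variables, they come from a finite list that does not depend on $n$. By Tarski–Seidenberg, they are rules with an absolute $K$. Let $\mathcal R(H)$ contain these rules for all seeds in $H$, together with the rule that accepts every tuple.

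W.h.p. $H$ has at most $2n^2p$ edges. It then has at most $n!\,(2e/\theta)^{\theta n^2p}$ seeds, so we may take

$$\log L=O(\theta n^2p\log\Lambda).$$

A subgraph of $F$ with $r_0$ vertices and $f_0\ge1$ edges has $f_0\le2r_0-3$. Hence $n^{r_0}p^{f_0}\ge n^2p$. Summing over the ways in which two copies can overlap gives

$$\mathbb EQ(H)=O\big(\mu^2/(n^2p)\big).\tag{8}$$

Choose $Q_0=\Lambda^{1/12}\mu^2/(n^2p)$ and $s=\Lambda^{-1/12}\mu$. Then $s^2\ge2\,\mathbb EQ(H)$ for large $n$, and $\pi=o(1)$ by Markov's inequality. Also $Q_0/m\le\Lambda^5$. The logarithm of the second term of (6) is therefore at most

$$n^2p\left(O(\Lambda^{-1/3}\log\Lambda)-\tfrac12\Lambda^{-1/4}\right)\longrightarrow-\infty.$$

So every count equals $p^f|T_z|+o(\mu)$. The rule that accepts every tuple gives the two totals, and dividing by them gives (a)–(c). ∎

### A.3 Proof of Theorem 2.3

Call an edge $ij$ *typical* if $\big||N_{ij}|-\Lambda\big|\le\Lambda^{2/3}$. By Chebyshev's and Markov's inequalities, w.h.p. at most $\Lambda^{-1/4}n^2p$ edges are atypical. For diamonds, (8) gives $Q(G)\le\Lambda^{1/12}\mu^2/(n^2p)$ w.h.p. By Cauchy–Schwarz, at most $\Lambda^{-1/12}\mu$ diamonds contain an atypical edge.

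An edge has five possible roles in a diamond and two orientations. So it lies in at most $(10+o(1))\Lambda^2$ diamonds whose edges are all typical. With the totals from Lemma A.4, this gives

$$\text{any set of }x|E|\text{ edges meets at most a fraction }5x+o(1)\text{ of the diamonds.}\tag{9}$$

Fix a graph with these properties and those of Lemma A.4. Now fix $\gamma,\sigma,\omega$ and write $\beta=\beta_{\sigma,\omega}(\gamma)$. We may assume that $\sigma$ is small in terms of $\omega$, because any distinct locations explain every edge within $2$.

Draw a random seed. Call an edge *predicted* if the cameras $k,l$ in (2) exist and form a passing diamond with it. Let $x$ be the fraction of edges that are not predicted.

Each witness of an edge is joined to both endpoints in $S$ independently with probability $\theta^2$. Since $\theta^2\Lambda\to\infty$, a typical edge has two such witnesses with probability $1-o(1)$. Given that it does, symmetry makes $(k,l)$ a uniform ordered pair of distinct witnesses. The size limit on $S$ is exceeded with probability $o(1)$. Each typical edge has $(1+o(1))\Lambda^2$ ordered pairs of witnesses, so

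$$\mathbb E\,x\le\beta+o(1).\tag{10}$$

For any seed we now argue in four steps.

1. By (G1), $\|\hat\gamma_{ij}-\gamma_{ij}\|\le C_\omega\sigma$ on predicted edges. So a passing diamond with five predicted edges passes at level $(C_\omega\sigma,\omega/2)$ for $\hat\gamma$.
2. By (9), at most a fraction $\beta+5x+o(1)$ of the diamonds of $G$ fail at this level for $\hat\gamma$. By Lemma A.4(a), the same holds on the complete graph.
3. By Lemma A.2, some anchored locations $t$ explain $\hat\gamma$ within $C_\omega\sigma$ on all but a fraction $2\beta+10x+o(1)$ of all pairs. By Lemma A.4(b), the same holds on $E$.
4. Discard the edges that are not predicted. Then $t$ explains $\gamma$ within $C_\omega\sigma$ outside a set of edges of fraction at most

$$2\beta+11x+o(1).\tag{11}$$

By (10), some seed has $x\le\beta+o(1)$. This proves the theorem. ∎

### A.4 Removing the remaining error

Let $e(U,W)$ count the adjacent ordered pairs in $U\times W$. Given open rays $(L_x)_{x\in N_v}$, call a triple $(x;y,z)$ of distinct neighbors of $v$ *coherent* if the three rays have independent directions and $L_x$ meets both $L_y$ and $L_z$. Call the triple a *path* if $xy,xz\in E$.

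**Lemma A.5.** *Let $\Lambda\ge\log n$ and fix $\lambda\in(0,1)$. W.h.p.:*

*(a) All degrees are $(1+o(1))D$, and $|N_{ij}|\le10\Lambda$ for all $i\ne j$.*

*(b) For all $U,W\subseteq[n]$,*

$$e(U,W)\le16p|U||W|+\lambda D(|U|+|W|).$$

*If $U,W\subseteq N_v$ for some $v$, the same holds with $\Lambda$ in place of $D$.*

*(c) Uniformly over $v$ and all families of rays, the number of incoherent paths equals $p^2$ times the number of incoherent triples, up to an error $o(D\Lambda^2)$.*

*Proof.* Part (a) follows from Chernoff's bound. For the statements about neighborhoods, condition on $N_v$ with $M=|N_v|\in[D/2,2D]$. The graph induced on $N_v$ is then $G(M,p)$.

For (b), work in $G(M,p)$ with this $M$ or with $M=n$. Take sets of sizes $u\le w$, and put $\lambda'=\lambda/4$ and $s=8puw+\lambda'Mpw$. The number of edges joining the sets is at least $e(U,W)/2$, and it is dominated by $\operatorname{Bin}(uw,p)$. It reaches $s$ with probability at most

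$$\left(\frac{epuw}{s}\right)^{s}\le\min\left\{\frac e8,\frac{ew}{\lambda'M}\right\}^{\lambda'Mpw}\le\left(\frac{w}{eM}\right)^{cMpw},$$

where $c=c(\lambda)>0$. The last step bounds the minimum by a suitable weighted geometric mean. There are at most $(eM/w)^{2w}$ pairs of sets of these sizes. The event is impossible unless $uw\ge s$, which forces $w\ge\lambda'Mp$. Since $Mp\ge\frac12\log n$, the total failure probability over all sizes and all $v$ is $n^3e^{-\Omega(\log^2n)}=o(1)$.

For (c), apply Lemma A.3 to the two-edge path, with one rule and $m=6M$ parameters describing the rays. The union graph $H$ has maximum degree at most $40\Lambda$, except with probability at most $n^{-10}$. So $\mathbb EQ(H)=O(D\Lambda^3)$, and we may take $Q_0=O(D\Lambda^3)$. With $s=D\Lambda^{7/4}$, the bound (6) becomes

$$2n^{-10}+\exp\big(O(D\log\Lambda)-\Omega(D\Lambda^{1/2})\big)=o(1/n).$$

A union bound over $v$ completes the proof. ∎

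Given $c_0\in(0,1)$, call an edge *thick* if it has at least $c_0\Lambda$ witnesses, and *thin* otherwise.

**Lemma A.6.** *For each $c_0$ there are $\varepsilon_0,c_1>0$ such that, if $\Lambda\ge\log n$, the following holds w.h.p. Let $\gamma$ be any field, let $t$ be locally optimal, and put $B=B(t)$. Suppose that $|B|\le\varepsilon_0n^2p$ and that at least a third of $B$ is thick. Then at least $c_1\Lambda^2|B|$ diamonds do not pass exactly.*

*Proof.* Set

$$\kappa=c_0/2000,\qquad \alpha=10^{-6}\kappa,\qquad \varepsilon_0=\lambda=\alpha^2,$$

and assume the conclusions of Lemma A.5. In this proof, a diamond "fails" if it does not pass exactly. Let $B_v=\{x:vx\in B\}$ and $b_v=|B_v|$. Let $U=\{v:b_v\ge\kappa|N_v|\}$ be the set of *heavy* cameras.

**Case 1: at least $|B|/6$ thick edges of $B$ have no heavy endpoint.**

For such an edge $ij$, call a witness $k$ *spoiled* if $ik\in B$ or $jk\in B$. In the first situation $(j,k)$ is an adjacent pair in $B_i$, and in the second $(i,k)$ is an adjacent pair in $B_j$. By Lemma A.5(b), the total number of spoiled witnesses over these edges is at most

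$$\sum_{v\notin U}e(B_v,B_v)\le\sum_{v\notin U}b_v(32\kappa+2\lambda)\Lambda\le68\kappa\Lambda|B|.$$

So at most $136\kappa|B|/c_0\le|B|/12$ of these edges have more than $c_0\Lambda/2$ spoiled witnesses. At least $|B|/12$ edges remain, each with at least $c_0\Lambda/2$ unspoiled witnesses. By (G2), any two unspoiled witnesses give a failing diamond. For large $n$ this yields at least $c_0^2\Lambda^2|B|/50$ failing diamonds.

**Case 2: otherwise.**

At least $|B|/6$ edges of $B$ then meet $U$, so

$$|B|\le12D|U|.\tag{12}$$

*Step 1: each heavy camera has many incoherent paths.* Fix $v\in U$, put $M=|N_v|$, and use the rays (4). By local optimality, no point lies on more than $(1-\kappa)M$ of them.

If $(x;y,z)$ and $(y;x,z)$ are both coherent, the three rays meet pairwise and have independent directions. They must share a point, since otherwise they would lie in the plane of their three intersection points. For given $x,y$, that point can only be the unique point of $L_x\cap L_y$. Hence for each $x,y$, at least $\kappa M$ choices of $z$ make one of the two triples incoherent.

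There are thus at least $(\kappa/2-o(1))M^3$ incoherent triples. By Lemma A.5(c), there are at least $\kappa D\Lambda^2/3$ incoherent paths.

*Step 2: each incoherent path uses an edge of $B$ or gives a failing diamond.* Suppose that $(v,x;y,z)$ passes exactly and that $xy,xz\notin B$. By Lemma A.1(i), the triangle $vxy$ closes with positive weights. Rescale them so that the side $xy$ has length $\|t_x-t_y\|$. This gives

$$t_x+a\gamma_{vx}=t_y+c\gamma_{vy}\qquad\text{with } a,c>0.$$

So $L_x$ meets $L_y$, and likewise $L_z$. The determinant condition makes the three directions independent, so the path is coherent.

Let $\ell_v$ be the number of edges of $B$ inside $N_v$. Each of them lies in at most $40\Lambda$ paths in $N_v$. The number of failing diamonds is therefore at least

$$\frac\kappa3D\Lambda^2|U|-40\Lambda\sum_{v\in U}\ell_v.\tag{13}$$

*Step 3: the last sum is small.* Put $u_x=|U\cap N_x|$. Then $\sum u_x\le2D|U|$, and $\sum b_x\le24D|U|$ by (12). Applying Lemma A.5(b) inside each $N_x$ gives

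$$2\sum_{v\in U}\ell_v=\sum_xe(U\cap N_x,B_x)\le16p\sum_xu_xb_x+26\lambda\Lambda D|U|.\tag{14}$$

Let $Y=\{x:b_x>\alpha D\}$. Then

$$|Y|\le\frac{2|B|}{\alpha D}\le\min\{2\alpha n,\ 24|U|/\alpha\}.$$

Applying Lemma A.5(b) in the whole graph gives $e(Y,U)\le(32+25)\alpha D|U|$. Splitting the sum according to whether $x\in Y$,

$$\sum_xu_xb_x\le\alpha D\cdot2D|U|+2D\,e(Y,U)\le116\,\alpha D^2|U|.$$

Since $pD=\Lambda$, (14) yields $\sum_{v\in U}\ell_v\le1000\,\alpha\Lambda D|U|$. By the choice of $\alpha$ and by (12), the quantity (13) is at least

$$\kappa D\Lambda^2|U|/4\ge\kappa\Lambda^2|B|/48.$$

This proves the lemma with $c_1=\min\{c_0^2/50,\kappa/48\}$. ∎

**Lemma A.7.** *(a) If $\Lambda\ge(\frac32+\varepsilon)\log n$ and $c_0=c_0(\varepsilon)$ is small enough, then w.h.p. there are no thin edges.*

*(b) If $\Lambda\ge1.2\log n$ and $c_0$ is a small enough absolute constant, then w.h.p. no two thin edges share a camera.*

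*Proof.* By Chernoff's bound, for each $\delta>0$ there is $c>0$ such that every binomial variable $Z$ satisfies $\Pr(Z\le c\,\mathbb EZ)\le e^{-(1-\delta)\mathbb EZ}$. For small $c_0$, the expected number of thin edges is therefore $O(n^{3/2}\Lambda^{1/2}e^{-(1-\delta)\Lambda})$. Taking $\delta$ small proves (a).

For (b), part (a) lets us assume $\Lambda\le10\log n$. Suppose that $ij$ and $ik$ are thin. Then fewer than $2c_0\Lambda$ other cameras are adjacent to $i$ and to at least one of $j,k$. This count is binomial with mean $(2-o(1))\Lambda$, and it is independent of the edges $ij,ik$. For small $c_0$, the expected number of such pairs of edges is at most $n^3p^2e^{-1.9\Lambda}=o(1)$. ∎

### A.5 Proofs of the main theorems

**Proof of Theorem 2.1.**

*(b) implies (a).* We use [10, Proposition 2.7]: if $\binom n2p(1-p^2)^{n-2}\to\infty$, then w.h.p. some edge lies in no triangle. For $p\ge2\log n/n$, this applies whenever $\Lambda\le(\frac32-\varepsilon)\log n$. In particular, (b) fails w.h.p. when $\Lambda<1.2\log n$, so we may assume $\Lambda\ge1.2\log n$.

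Let $G$ satisfy (b) and the conclusions of Theorem 2.3, Lemma A.6 and Lemma A.7(b). Let $\gamma$ be generic with all triangles consistent. Every diamond then passes exactly. Choose $t$ minimizing $|B(t)|$, and put $B=B(t)$. This $t$ is locally optimal. Theorem 2.3, with $\sigma=0$ and $\omega$ small enough, gives $|B|=o(|E|)$.

By (b) and (G2), every edge of $B$ shares a camera with another edge of $B$. If the first edge is thin, the second is thick. A thick edge meets at most two thin edges. So at least a third of $B$ is thick, and Lemma A.6 gives $0\ge c_1\Lambda^2|B|$. Hence $B=\emptyset$.

*(a) implies (b).* For $p\ge2\log n/n$, the graph is w.h.p. 3-connected [20, Chapter 7]. Suppose that an edge $ij$ has at most one witness, called $k$ if it exists. There is a path from $i$ to $j$ that avoids the edge $ij$ and the camera $k$.

Choose locations with no four coplanar whose heights decrease strictly along this path, with $k$ above all other cameras. Take their field, and replace $\gamma_{ij}$ by a vector with negative vertical component, as follows.

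- If there is no witness, choose any such unit vector that preserves genericity.
- Otherwise, normalize $\gamma_{ik}+s\gamma_{kj}$ for a small $s>0$. The triangle $ijk$ stays consistent. Each determinant relevant to genericity is, before normalization, affine in $s$. It is nonzero at the value of $s$ that gives the original direction, so only finitely many $s$ must be avoided.

The new field is generic and all its triangles are consistent. In any realization, the path puts $i$ above $j$, while the edge $ij$ puts $i$ below $j$. So (a) fails.

The threshold statement follows from the equivalence, Lemma A.7(a) and the proposition quoted above. ∎

**Proof of Theorem 2.2.** Choose $c_0$ by Lemma A.7(a), so that every edge is thick. Take $\varepsilon_0,c_1$ from Lemma A.6, and write $\beta=\beta(\gamma)$. If $\beta\ge\varepsilon_0/30$, the bound $|B(t)|\le C\beta|E|$ holds for every $t$ once $C\ge30/\varepsilon_0$.

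Otherwise, choose $\omega$ with $\beta_{0,\omega}(\gamma)=\beta$. By (10) and Markov's inequality, each random seed has $x\le2\beta+o(1)$ with probability at least $1/2$. By (11), with probability at least $1-2^{-n}$, Step 2 of the algorithm finds locations with

$$|B(t)|\le(24\beta+o(1))|E|\le\varepsilon_0n^2p.$$

Step 3 preserves this bound and makes $t$ locally optimal. Lemma A.6 then gives

$$c_1\Lambda^2|B(t)|\le(2+o(1))\,\beta|E|\Lambda^2.$$

This proves the claims for arbitrary fields.

Now let $\gamma$ be generic. Every edge has between $c_0\Lambda$ and $10\Lambda$ witnesses, so there are $\Theta(|E|\Lambda)$ triangles, each in $O(\Lambda)$ diamonds. Every failing diamond contains an inconsistent triangle, so $\beta=O(\tau)$. For any $t$, every inconsistent triangle contains an edge of $B(t)$, so $\tau=O(\operatorname{opt})$. Together with $\operatorname{opt}=O(\beta)$, these bounds prove the remaining claims. ∎

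## B Explanation of the last row of Table 1

We prove Corollary 2.4. Diamonds without corrupted edges pass exactly, so (9) gives $\beta(\gamma)\le5c+o(1)$. By Theorem 2.2, the output $t$ and the truth $t^*$ induce the same direction on all but a fraction $O(c)$ of the edges. By Lemma A.4(c), they agree on all but a fraction $O(c)$ of all pairs.

By Markov's inequality, at least three quarters of the cameras lie in only $O(cn)$ disagreeing pairs each. For small $c$, two of these cameras, $u$ and $v$, form an agreeing pair. Translate $t$ and scale it positively so that $t_u=t_u^*$ and $t_v=t_v^*$.

No three true locations are collinear, so a camera that agrees with both $u$ and $v$ is at its true location. For small $c$, the set $W=\{i:t_i\ne t_i^*\}$ therefore has size at most $n/100$.

Suppose that $W\ne\emptyset$. By Lemma A.5(b) with $\lambda=1/100$, some $i\in W$ has at most $D/5$ neighbors in $W$. For small $c$, it then has at least $0.7D$ uncorrupted edges to cameras outside $W$. The rays of any two of these edges meet only at $t_i^*$, so $t$ explains at most one of them. Moving $t_i$ to $t_i^*$ explains all of them and loses at most $(0.3+o(1))D$ other edges. This contradicts local optimality. ∎

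## C Proofs for rotations and full poses

**Proof of Theorem 2.5.** Apart from the counterexample in Theorem 2.1, Section A uses the geometry of directions in four places. We replace each of them.

1. *Completion and (G1).* Set $\hat R_{ij}=R_{ik}R_{kj}$, where $k$ is the first camera joined to both $i$ and $j$ in $S$. Set $\hat R_{ij}=I$ if there is none. When $k$ exists and $ij\in E$, we have $\|\hat R_{ij}-R_{ij}\|_F=d_{ijk}$.
2. *Anchoring and Lemma A.2.* Set $R_u=I$ and $R_i=\hat R_{iu}$. Then $\|\hat R_{ij}-R_iR_j^\top\|_F$ is the inconsistency of $iju$ under $\hat R$, and the same averaging applies.
3. *Property (G2).* In a consistent triangle, two explained edges force the third to be explained. So (G2) holds, and one witness suffices in the proof of Theorem 2.1.
4. *Rays.* Replace (4) by the singleton $L_x=\{R_{vx}R_x\}$, and call a triple coherent if its three singletons coincide. Step 1 of Lemma A.6 holds because coherent triples share a point. Step 2 holds because consistency of $vxy$ and $R_{xy}=R_xR_y^\top$ imply $R_{vx}R_x=R_{vy}R_y$.

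All conditions are first-order formulas in the matrix entries, and the parameter counts change by constant factors. The remaining arguments apply unchanged.

For the converse in Theorem 2.1, put a nonidentity rotation on an edge that lies in no triangle, and the identity on all other edges. Every triangle is consistent. The chosen edge lies on a cycle, so the measurements are not realizable. ∎

**Proof of Corollary 2.6.** All rotation triangles are consistent, so Theorem 2.5 gives $R_i$ with $R_{ij}=R_iR_j^\top$. Set $\gamma_{ij}=R_i^\top u_{ij}$. Then $\gamma_{ji}=-\gamma_{ij}$, and $\gamma$ is generic.

In a realization of any one triangle, the three rotations differ from $R_i,R_j,R_k$ by a common right factor. After this change of world frame, its three locations explain $\gamma$ on that triangle. Thus all triangles of $\gamma$ are consistent, and Theorem 2.1 provides the locations. ∎
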